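# Instance-optimal estimation of the sparsity in the Gaussian vector model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y\sim\mathcal N(\theta,\sigma^2I_n)$ with $\sigma$ known. We ask how many non-zero components of a given vector $\theta$ can be certified by a permutation-invariant lower confidence bound for $\|\theta\|_0$. For every $n$ and every $\theta$, and up to a constant factor in $\sigma$, the answer is the value of an extremal problem for polynomials. One estimator attains this value at all vectors simultaneously. It is minimax, and at some vectors it certifies polynomially more components than the minimax estimator of Carpentier and Verzelen. When the non-zero components follow a compactly supported density, we obtain the optimal error with its exact constant. If $\sigma$ is unknown, no estimator is optimal at every vector.

## 1 Introduction

Noisy data can show that a signal is complex, but never that it is simple: a sparse vector has dense neighbours that no test can tell from it. Confidence statements about the sparsity of a vector, like those about the number of modes of a density, are therefore one-sided [10]. Procedures that make such statements are usually ranked by their worst-case behaviour. This leaves open how much they lose at the signal that actually generated the data.

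We study this loss in the Gaussian vector model
$$Y_i=\theta_i+\sigma Z_i,\qquad i=1,\dots,n,\tag{1}$$
where the $Z_i$ are independent standard normal variables. Carpentier and Verzelen [9] found the minimax separation distances for testing $\|\theta\|_0\le k$. They also built an estimator $\widehat k_{CV}$ of $\|\theta\|_0$ that is minimax for all these hypotheses at once.

Now take $\sigma=1$, and let $\theta$ have $n/4$ components equal to $n^{-1/10}$, $n/4$ equal to $-n^{-1/10}$, and $n/2$ zeros. Then $\widehat k_{CV}$ is at most of order $n^{4/5}\log n$. Yet the general inequality $\|\theta\|_0\ge\|\theta\|_2^4/\|\theta\|_4^4$ is an equality at this vector, and both norms can be estimated there with vanishing relative error. Other vectors call for other inequalities. Two questions arise. How many non-zero components can be certified at a given $\theta$? Can one estimator certify that many at every $\theta$?

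### 1.1 Honest estimators and certifiable sparsity

An integer-valued estimator $\widetilde k$ is *honest* at level $\alpha$ for the noise level $\sigma$ if
$$\mathbb P_{\theta,\sigma}\big[\widetilde k>\|\theta\|_0\big]\le\alpha\quad\text{for all }\theta\in\mathbb R^n .$$
An estimator or a test is *symmetric* if permuting the components of $Y$ leaves it unchanged.

Our benchmark at $\theta$ is the best symmetric honest estimator, which may be designed with full knowledge of $\theta$. Some restriction such as symmetry is needed. For $\theta\in\{-a,a\}^n$, the statistic $\langle\theta,Y\rangle$ detects the signal once $a\gg\sigma n^{-1/2}$, whereas a test that works for all sign patterns needs $a\gtrsim\sigma n^{-1/4}$ [4].

Let $\mathcal P$ be the set of real polynomials $p(x)=\sum_{j\ge1}p_jx^j$ that vanish at zero and satisfy $p\le1$ on $\mathbb R$. Each of them gives a bound $\|\theta\|_0\ge\sum_ip(\theta_i)$. For $s>0$, put
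$$\|p\|_s^2:=\sum_{j\ge1}j!\,s^{2j}p_j^2,\qquad M_s(\theta):=1+\sum_{i=1}^ne^{-\theta_i^2/s^2}.\tag{2}$$
The first quantity is the variance, at $x=0$, of the unbiased estimator of $p(x)$ from one observation $\mathcal N(x,s^2)$. The second counts the components near zero, and lies in $[n/2,n+1]$ when $\|\theta\|_0\le n/2$. The *certifiable sparsity* of $\theta$ at resolution $s$ is
$$K_s(\theta):=\sup_{p\in\mathcal P}\Big\{\sum_{i=1}^np(\theta_i)-\sqrt{M_s(\theta)}\,\|p\|_s\Big\}.\tag{3}$$
It belongs to $[0,\|\theta\|_0]$, is non-increasing in $s$, and satisfies $K_{\lambda s}(\lambda\theta)=K_s(\theta)$ for $\lambda>0$.

### 1.2 Our contribution

(i) We show that no symmetric honest estimator can certify more than $\lceil K_{c\sigma}(\theta)\rceil$ components, and that one explicit estimator $\widehat k$ certifies at least $\lceil K_{C\sigma}(\theta)\rceil$. The constants $c$ and $C$ depend only on the error probabilities. There is no condition on $n$ or $\theta$, and no additive or multiplicative loss in the count.

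(ii) We evaluate $K_s$ for vectors with few distinct values and for vectors with a continuous profile. In both cases the optimal error is of smaller order than the minimax theory guarantees.

(iii) We show that, when $\sigma$ is unknown, every honest estimator loses a power of $n$ in noise level at some vector.

### 1.3 Related literature

**Lower confidence bounds.** Minimizing a measure of complexity over a confidence set goes back to Donoho [10]; see [14] for its use in empirical Bayes problems. For the proportion of non-null effects, the bounds of [18, 19] allow arbitrary non-null distributions and so do not use the structure of (1). Cai, Jin and Low [7] give a bound that is honest over one-sided Gaussian mixtures and nearly optimal at sparse two-point mixtures.

The construction closest to ours is that of Brennan, Vinayak and Jamieson [5]. For independent random effects, they minimize the mass above a threshold over a Kolmogorov–Smirnov ball. Their upper bound is general, and their matching lower bounds concern two-point mixtures. Such a ball cannot resolve fewer than order $\sqrt n$ components.

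**Optimality at a given parameter.** Benchmarks defined at each parameter are used for confidence intervals under shape constraints in [8]. The symmetric oracle is classical in compound estimation [12]. For the simple null hypothesis $\theta=0$, the detection radius of a set of directions is characterized in [1] under regularity conditions. Our null hypotheses are composite and non-convex.

**Permutation mixtures.** Han and Niles-Weed [13] compare the law of a shuffled sample with an i.i.d. law. They also compare two shuffled samples that differ in one component. For Gaussian families their constants grow with the range of the means. We need to compare unbounded vectors that may differ in every component, and we use for this the blanket decomposition of Balle et al. [3]. The duality between polynomials and measures with close moments is standard [15, 20, 9].

### 1.4 Further description of our results

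Table 1 gives three examples, derived in Section 3.2.

**Table 1.** Relative error in estimating $\|\theta\|_0=n/2$ when $\sigma=1$.

| Non-zero components | $\widehat k_{CV}$ | Optimal error, attained by $\widehat k$ |
|---|---|---|
| all equal to $n^{-1/5}$ | tends to $1$ | $\asymp n^{-1/10}$ |
| $\pm n^{-1/10}$ in equal numbers | tends to $1$ | $\asymp n^{-1/10}$ |
| evenly spaced in $[-1,1]$ | guaranteed $O\big(\frac{\log\log n}{\sqrt{\log n}}\big)$ | $\sim\pi\frac{\log\log n}{\log n}$ |

The upper and lower bounds both rest on one localization result, Proposition 4. It starts from a measure of total mass $n$, with mass at most $k$ away from zero, that approximately reproduces the expected histogram of $Y$. It turns this measure into a $k$-sparse *vector* whose difference from $\theta$ is concentrated near the origin. Because of this concentration, the contributions of different locations are summable, and no logarithm is lost.

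### 1.5 Notation and organization of the paper

We write $\mathbb B_0[k]=\{u\in\mathbb R^n:\|u\|_0\le k\}$, and $\overline{\mathbb P}_{\theta,\sigma}$ for the law of the order statistics of $Y$. For $x\in\mathbb R^n$, let $\mu_x=\sum_i\delta_{x_i}$ and $N_x(t)=\#\{i:x_i\le t\}$. The density of $\mathcal N(0,s^2)$ is $\phi_s$, with $\phi=\phi_1$, and $\Phi$ is the standard normal *distribution* function. The letter $Z$ denotes a standard normal variable or vector. Positive constants $c,C$ may change at each occurrence.

Section 2 treats testing, Section 3 estimation, and Section 4 unknown variance. The proofs are in the appendices.

## 2 Sparsity testing at a given vector

### 2.1 Lower bound

**Theorem 1.** *There is a numerical constant $C_0$ with the following property. For every $n$, $\theta\in\mathbb R^n$ and $s>0$, some vector $u$ with $\|u\|_0\le\lceil K_s(\theta)\rceil$ satisfies*
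$$\big\|\overline{\mathbb P}_{\theta,\sigma}-\overline{\mathbb P}_{u,\sigma}\big\|_{TV}\le C_0\,\frac s\sigma\qquad\text{for all }\sigma>0.\tag{4}$$

Thus, if $K_s(\theta)\le k$, every symmetric test of $\mathbb B_0[k]$ at level $\alpha$ has power at most $\alpha+C_0s/\sigma$ at $\theta$. Although (3) involves only additive functionals, it limits all symmetric tests. A single null vector suffices to show this.

### 2.2 Upper bound

Let $\mathcal M_k$ be the set of positive measures $\mu$ on $\mathbb R$ with $\mu(\mathbb R)=n$ and $\mu(\mathbb R\setminus\{0\})\le k$. Define
$$F_\mu(t):=\int\Phi(t-x)\,\mu(dx),\qquad V_\mu(t):=\int\Phi(t-x)\Phi(x-t)\,\mu(dx).$$
For $\mu=\mu_{\theta/\sigma}$, these are the mean and variance of $N_{Y/\sigma}(t)$. We measure the fit of $\mu$ by
$$S(\mu):=\int_{\mathbb R}\frac{\big(N_{Y/\sigma}(t)-F_\mu(t)\big)^2}{V_\mu(t)}\,\frac{dt}{\pi(1+t^2)}.\tag{5}$$
This statistic is of Anderson–Darling type [2], and can also be seen as an integrated form of higher criticism [11]. For $0\le k<n$, the test $T_{\alpha,k}$ rejects when
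$$\inf_{\mu\in\mathcal M_k}S(\mu)\ge1/\alpha .$$
Since $F_\mu$ and $V_\mu$ are linear in $\mu$, the minimization is a convex problem.

**Theorem 2.** *For $\alpha,\beta\in(0,1)$ there is a constant $C_{\alpha,\beta}$ such that, for all $0\le k<n$, the test $T_{\alpha,k}$ has level $\alpha$ on $\mathbb B_0[k]$ and has power at least $1-\beta$ at every $\theta$ with $K_{C_{\alpha,\beta}\sigma}(\theta)>k$.*

The tests of [9] for known variance are symmetric. By Theorems 1 and 2, $T_{\alpha,k}$ therefore attains all the minimax separation distances found there for known variance.

## 3 Sparsity estimation

### 3.1 From tests to an estimator

The sets $\mathcal M_k$ increase with $k$, so the tests are nested. Set
$$\widehat k:=\min\{k<n:\ T_{\alpha,k}\text{ accepts}\},\tag{6}$$
with $\widehat k=n$ if they all reject.

**Theorem 3.** *For every $n$ and $\theta\in\mathbb R^n$,*
$$\mathbb P_{\theta,\sigma}\big[\widehat k>\|\theta\|_0\big]\le\alpha,\qquad\mathbb P_{\theta,\sigma}\big[\widehat k\ge K_{C_{\alpha,\beta}\sigma}(\theta)\big]\ge1-\beta.\tag{7}$$

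Combining this with Theorem 1 gives a statement in which $K_s$ no longer appears.

**Corollary 1.** *Let $\delta>0$ and $\lambda=C_0C_{\alpha,\beta}/\delta$. Let $\widetilde k$ be any symmetric estimator that is honest at level $\alpha$ for the noise level $\lambda\sigma$. Then, for every $\theta\in\mathbb R^n$ and every integer $k$,*
$$\mathbb P_{\theta,\lambda\sigma}[\widetilde k\ge k]>\alpha+\delta\quad\Longrightarrow\quad\mathbb P_{\theta,\sigma}[\widehat k\ge k]\ge1-\beta .$$

Whatever a symmetric procedure tailored to $\theta$ certifies from one observation, $\widehat k$ certifies from the average of a bounded number of observations.

**Remark.** A randomized variant has the optimal dependence on the confidence level. Given independent standard normal vectors $W_1,\dots,W_J$, the vectors $Y+\sigma\sqrt J(W_j-\overline W)$ are independent with law $\mathbb P_{\theta,\sigma\sqrt J}$. Compute (6) on each, with $\alpha=1/8$, and take the median. For $\gamma\le1/2$ and $J\asymp\log(1/\gamma)$, Hoeffding's inequality places it between $K_{C\sigma\sqrt{\log(1/\gamma)}}(\theta)$ and $\|\theta\|_0$ with probability at least $1-\gamma$, where $C$ is numerical. As $\gamma\to0$, the factor $\sqrt{\log(1/\gamma)}$ is necessary already for $n=1$.

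### 3.2 Optimal rates at specific vectors

**Proposition 1.** *Fix distinct non-zero numbers $x_1,\dots,x_r$ and $B>0$. Let $\theta$ have $m$ components equal to each of $ax_1,\dots,ax_r$, and the others zero, where $rm\le n/2$ and $0<a\le Bs$. Then*
$$\|\theta\|_0-K_s(\theta)\asymp\min\big\{m,\ \sqrt n\,(s/a)^{2r}\big\},\tag{8}$$
*with constants depending only on $B,x_1,\dots,x_r$.*

For $a\le\sigma$, a symmetric honest estimator can thus be consistent at these vectors exactly when $a/\sigma\gg(\sqrt n/m)^{1/(2r)}$. For $r=1$ this is the fixed-effects counterpart of the rate in [5].

The proposition also shows that enlarging components can make them harder to count. Suppose that $n/2$ components equal $a$, with $\sigma n^{-1/8}\ll a\ll\sigma$. Moving half of them to $2a$ raises the optimal error from order $\sqrt n(\sigma/a)^2$ to order $\sqrt n(\sigma/a)^4$. No guarantee that is monotone in the $|\theta_i|$ can be sharp at every vector.

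**Proposition 2.** *Let $a,b>0$, and let $h$ be a continuous probability density on $[-a,b]$ that is positive on $(-a,b)$. Let $\theta=\theta^{(n)}$ have $m\le n/2$ non-zero components, all in $[-a,b]$. Assume that $\log m/\log n\to\gamma\in(1/2,1]$ and that*
$$\sup_t\Big|\#\{i:\theta_i\ne0,\ \theta_i\le t\}-m\int_{-\infty}^th\Big|=o(\sqrt n).$$
*Then, for every fixed $s>0$,*
$$1-\frac{K_s(\theta)}{m}\sim\frac{\pi h(0)\sqrt{ab}}{\gamma-1/2}\cdot\frac{\log\log n}{\log n}.\tag{9}$$

The right-hand side does not involve $s$, so the constants in Theorems 1 and 3 play no role. For fixed $\sigma$, (9) is the exact first-order relative error of $\widehat k$, and no symmetric honest estimator improves on it with probability more than $\alpha+o(1)$.

**Comparison with the literature.** We check in Appendix B that, for $n$ large and with probability at least $1-\alpha$,
$$\widehat k_{CV}\le C\big(\|\theta\|_2^2/\sigma^2+\sqrt n\big)\log n.\tag{10}$$
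This gives the first two rows of Table 1. For continuous profiles, the relative error guaranteed in [9, Section 3.2] is of order $\log\log n/\sqrt{\log n}$.

Cai and Jin [6] obtain rates faster than (9) by assuming that $h$ is smooth. In the setting of Proposition 2, those rates are out of reach for a symmetric estimator that is honest on $\mathbb R^n$, even if $h$ is infinitely differentiable.

## 4 Sparsity estimation with unknown variance

Corollary 1 has no analogue when honesty is required at all noise levels.

**Proposition 3.** *Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/4)$. Put $m=\lfloor\varepsilon n\rfloor$, and let $1\le\lambda_n=o(n^{1/8})$. Let $k_n$ be any estimators that are honest at level $\alpha$ for every $\sigma>0$. There exist vectors $\theta_n\in\mathbb B_0[2\varepsilon n]$ and symmetric estimators $\widetilde k_n$, honest at level $o(1)$ uniformly in $\sigma>0$, such that*
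$$\mathbb P_{\theta_n,\lambda_n}[\widetilde k_n>m]\to1,\qquad\mathbb P_{\theta_n,1}[k_n>m]\le\alpha+o(1).$$

A procedure tailored to $\theta$ can bound $\sigma$ from above by checking how close the large observations are to their anticipated values. A procedure that does not know these values cannot do so.

## 5 Discussion

### 5.1 Constants and computation

We have not tried to optimize $C_0$ or $C_{\alpha,\beta}$. Neither enters the definition of $\widehat k$, whose level follows from Markov's inequality. The convex problem behind (6) is infinite-dimensional, and we have not analysed its discretization.

### 5.2 Other noise distributions

The construction (5) gives an honest estimator for any known noise distribution with a positive density. The proof of optimality is specific to Gaussian noise, because it uses the identity (21) for products of Gaussian kernels. We do not know which other distributions admit an estimator that is optimal at every vector.

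## Appendix A. Proofs of the results with known variance

For positive measures of mass $n$, define
$$d^2(\mu,\mu'):=\int\frac{(F_\mu-F_{\mu'})^2}{V_\mu+V_{\mu'}}(t)\,\frac{dt}{\pi(1+t^2)}.$$
The following result is proved in Section A.3.

**Proposition 4 (localization).** *Let $0\le k<n$ be an integer, and suppose that $d^2(\mu,\mu_\theta)\le A$ for some $\mu\in\mathcal M_k$. Then there is $u\in\mathbb B_0[k]$ such that $\Gamma:=N_u-N_\theta$ satisfies*
$$|\Gamma(t)|+|\Gamma*\phi_2(t)|^2\le C\,M_{10}(\theta)\,e^{-ct^2}\qquad\text{for all }t,\tag{11}$$
*where $c$ and $C$ depend only on $A$.*

Throughout this appendix, $M=M_{10}(\theta)$.

### A.1 Proof of the lower bound

We use two lemmas, proved after the theorem.

**Lemma 1.** *If $k<n$ is an integer and $K_{1/4}(\theta)\le k$, then $d^2(\mu,\mu_\theta)\le C$ for some $\mu\in\mathcal M_k$, with $C$ numerical.*

**Lemma 2.** *For all $x,x'\in\mathbb R^n$ and $\tau>0$, with $C$ numerical,*
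$$\|\overline{\mathbb P}_{x,\tau}-\overline{\mathbb P}_{x',\tau}\|_{TV}\le\frac{C}{\tau\sqrt{M_{\tau/2}(x)}}\int|N_x(t)-N_{x'}(t)|\,e^{2t^2/\tau^2}dt .$$

We also use that a sum $R$ of independent $[0,1]$-valued variables satisfies
$$\mathbb E\big[(1+R)^{-1}\big]\le C/(1+\mathbb ER).\tag{12}$$
This follows from Chebyshev's inequality, since $\operatorname{Var}R\le\mathbb ER$.

**Proof of Theorem 1.** By scaling, take $s=1/4$. Let $k=\lceil K_s(\theta)\rceil$. If $k=n$, take $u=\theta$. Otherwise, Lemma 1 and Proposition 4 give $u\in\mathbb B_0[k]$ satisfying (11) with numerical constants. We may assume that $\theta$ and $u$ are sorted increasingly. We may also assume that $\sigma$ exceeds a large numerical constant, since (4) is otherwise trivial for $C_0$ large.

Put $X=\theta+2Z$ and $X'=u+2Z$, with the same $Z$, and $\tau^2=\sigma^2-4$. Then $\overline{\mathbb P}_{\theta,\sigma}=\mathbb E\,\overline{\mathbb P}_{X,\tau}$ and $\overline{\mathbb P}_{u,\sigma}=\mathbb E\,\overline{\mathbb P}_{X',\tau}$.

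The difference $N_{X'}(t)-N_X(t)$ is a sum of independent variables with values in $\{-1,0,1\}$, and its mean is $\Gamma*\phi_2(t)$. Because the vectors are sorted, for almost every $y$ exactly $|\Gamma(y)|$ indices $i$ have $y$ between $\theta_i$ and $u_i$. The variance is therefore at most $|\Gamma|*\phi_2(t)$. By (11),
$$\mathbb E\big(N_{X'}(t)-N_X(t)\big)^2\le CMe^{-ct^2}.$$
For $\tau\ge20$, Jensen's inequality gives $\mathbb Ee^{-4X_i^2/\tau^2}\ge ce^{-\theta_i^2/100}$. Hence $\mathbb E[1/M_{\tau/2}(X)]\le C/M$ by (12). Convexity of total variation, Lemma 2 and the Cauchy–Schwarz inequality now yield
$$\|\overline{\mathbb P}_{\theta,\sigma}-\overline{\mathbb P}_{u,\sigma}\|_{TV}\le\frac C\tau\int e^{-ct^2+2t^2/\tau^2}dt\le\frac C\sigma.\qquad\square$$

**Proof of Lemma 1.** Write $s=1/4$ and $M'=M_s(\theta)$.

*Step 1: Construction of $\mu$.* Let $p$ be a polynomial that vanishes at zero and is bounded above. Then $p/v\in\mathcal P$ for every $v>\sup p$, so (3) gives
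$$\sum_ip(\theta_i)-k\sup p\le\sqrt{M'}\,\|p\|_s .$$
The left side is superlinear on the convex cone of such polynomials. The right side is a norm on the space of all polynomials vanishing at zero. By the sandwich form of the Hahn–Banach theorem, there is a linear form $\ell$ on this space that dominates the left side on the cone and satisfies $|\ell(p)|\le\sqrt{M'}\|p\|_s$ everywhere.

Define a linear form on all polynomials by $\mathcal L(1)=k$ and, when $p(0)=0$, by $\mathcal L(p)=\sum_ip(\theta_i)-\ell(p)$. If $g\ge0$ on $\mathbb R$, then $p=g(0)-g$ satisfies $\mathcal L(p)\le k\sup p\le kg(0)$. Thus $\mathcal L(g)\ge0$.

By Hamburger's theorem, $\mathcal L$ is integration against a positive measure $\rho$ of mass $k$. Set $\mu=\rho+(n-k)\delta_0\in\mathcal M_k$. The moments $m_j$ of $\mu-\mu_\theta$ satisfy $m_0=0$ and $|m_j|\le\sqrt{M'}s^j\sqrt{j!}$.

*Step 2: Control of $d^2$.* With the Hermite polynomials $\mathrm{He}_j(t)=\mathbb E(t+\mathrm iZ)^j$, we have
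$$\Phi(t-x)=\Phi(t)-\phi(t)\sum_{j\ge1}\mathrm{He}_{j-1}(t)\frac{x^j}{j!}.$$
The Cauchy–Schwarz inequality gives $\sum_{j\ge0}y^j/\sqrt{j!}\le\sqrt2e^{y^2}$. Therefore, for $0<v\le1/2$,
$$\sum_{j\ge1}\frac{v^j|\mathrm{He}_{j-1}(t)|}{\sqrt{j!}}\le\sqrt2\,\mathbb Ee^{v^2(t^2+Z^2)}\le Ce^{v^2t^2}.$$
The bound on $m_{2j}$ implies that $\int|x|^jd(\mu+\mu_\theta)=O((\sqrt2s)^j\sqrt{j!})$ as $j\to\infty$. Taking $v=\sqrt2s$ thus justifies termwise integration, and taking $v=s$ gives
$$(F_\mu-F_{\mu_\theta})^2(t)\le CM'e^{-7t^2/8}.$$
On the other hand, $\Phi(r)\Phi(-r)\ge ce^{-2r^2/3}$ and $(t-x)^2\le\frac54t^2+5x^2$. Since $\mu\ge\delta_0$, it follows that $(V_\mu+V_{\mu_\theta})(t)\ge cM'e^{-5t^2/6}$. As $5/6<7/8$, the ratio is bounded. $\square$

**Proof of Lemma 2.** By scaling, take $\tau=1$. Let $f:\mathbb R^n\to[0,1]$ be symmetric, and put $G(x)=\mathbb Ef(x+Z)$.

Let $b$ be the density of $\mathcal N(0,2/3)$. Since $(y-t)^2/2\le3y^2/4+3t^2/2$, we have $\phi(y-t)\ge\frac12e^{-4t^2}b(y)$. For each $i\ge2$, we may therefore draw the $i$th observation from $b$ with probability $\frac12e^{-4x_i^2}$, and from a residual law otherwise.

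Condition on the set $I$ of indices drawn from $b$ and on the residual observations. The conditional derivative in $x_1$ is
$$\int f(y)\,\psi(y_1)\prod_{j\in I\cup\{1\}}b(y_j)\,dy_j,\qquad\psi(y):=\frac{(y-x_1)\phi(y-x_1)}{b(y)}.$$
Here $\int\psi b=0$ and $\int\psi^2b\le C(1+x_1^2)e^{3x_1^2}\le Ce^{4x_1^2}$. By symmetry, $\psi(y_1)$ can be replaced by the average of $\psi(y_j)$ over $j\in I\cup\{1\}$. The integral is then at most $Ce^{2x_1^2}(1+|I|)^{-1/2}$ in absolute value. Using (12), and treating each coordinate in the same way, we get
$$|\partial_iG(x)|\le Ce^{2x_i^2}M_{1/2}(x)^{-1/2}.\tag{13}$$

Now sort $x$ and $x'$. Then
$$J:=\int|N_x-N_{x'}|\,e^{2t^2}dt=\sum_i\Big|\int_{x_i}^{x_i'}e^{2t^2}dt\Big|\ge\|x-x'\|_1 .$$
If $J>\frac14\sqrt{M_{1/2}(x)}$, the lemma is trivial. Otherwise, since $e^{-4t^2}$ is 2-Lipschitz, $M_{1/2}\ge\frac12M_{1/2}(x)$ on the segment from $x$ to $x'$. Integrating (13) along this segment gives $|G(x)-G(x')|\le CJ\,M_{1/2}(x)^{-1/2}$. $\square$

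### A.2 Proofs of the upper bounds

**Proof of Theorems 2 and 3.** Take $\sigma=1$. For fixed $\mu$, the event $S(\mu)<1/\alpha$ is an open subset of $\mathbb R^n$, so the tests are measurable. Since $T_{\alpha,k}$ rejects exactly when $\widehat k>k$, it suffices to prove (7).

We have $\mathbb ES(\mu_\theta)=1$, so Markov's inequality gives the first bound. It also gives $S(\mu_\theta)<1/\beta$ with probability at least $1-\beta$. We work on this event and assume that $\widehat k<n$, the other case being trivial.

Some $\mu\in\mathcal M_{\widehat k}$ has $S(\mu)<1/\alpha$. The inequality $(y+y')^2/(v+v')\le y^2/v+y'^2/v'$ gives $d^2(\mu,\mu_\theta)\le1/\alpha+1/\beta$. Let $u\in\mathbb B_0[\widehat k]$ be given by Proposition 4. Constants now depend on $\alpha$ and $\beta$.

For independent $Z,Z'$, we have $x^{j-1}=\mathbb E(x+2Z+2\mathrm iZ')^{j-1}$. Integration by parts and (11) then give, for all $j\ge1$ and some constant $C_1$,
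$$\Big|\sum_i(u_i^j-\theta_i^j)\Big|=j\Big|\int x^{j-1}\Gamma(x)\,dx\Big|=j\Big|\int\mathbb E(t+2\mathrm iZ')^{j-1}\,\Gamma*\phi_2(t)\,dt\Big|\le\sqrt M\,C_1^j\sqrt{j!}.$$
Take $s=\max(2C_1,10)$. For every $p\in\mathcal P$,
$$\sum_ip(\theta_i)\le\sum_ip(u_i)+\sqrt M\,\|p\|_s\Big(\sum_{j\ge1}4^{-j}\Big)^{1/2}\le\widehat k+\sqrt{M_s(\theta)}\,\|p\|_s .$$
Hence $K_s(\theta)\le\widehat k$. $\square$

**Proof of Corollary 1.** Let $s=C_{\alpha,\beta}\sigma$. By Theorem 1 and honesty at $u$, we have $\mathbb P_{\theta,\lambda\sigma}[\widetilde k>\lceil K_s(\theta)\rceil]\le\alpha+\delta$. The hypothesis therefore forces $k\le\lceil K_s(\theta)\rceil$. Since $\widehat k$ is an integer, (7) concludes the proof. $\square$

### A.3 Proof of Proposition 4

Constants depend only on $A$. Put
$$z=n-k\ge1,\qquad\nu=\mu-\mu_\theta,\qquad\Lambda=\mu+\mu_\theta,\qquad D(t)=\nu((-\infty,t]),$$
and $L=\int e^{-x^2/100}\Lambda(dx)\ge z$. We will multiply $\nu$ by a cutoff, restore the total mass, and round.

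**Step 1: Pointwise bounds.** We have $F_\mu-F_{\mu_\theta}=D*\phi$. Also $V_\Lambda\le2\Lambda*\phi$, because $\Phi(r)\Phi(-r)\le2\phi(r)$. For any integrable $g$, the Cauchy–Schwarz inequality gives
$$|D*\phi*g(t)|^2\le C\iint g(t-y)^2(1+y^2)\,\phi(y-x)\,dy\,\Lambda(dx).$$

First take $g=\phi'$. Since $g(r)^2\le Ce^{-0.9r^2}$ and $(1+y^2)\phi(y-x)\le C(1+x^2)e^{-0.45(y-x)^2}$, the inner integral is at most $C(1+x^2)e^{-0.3(t-x)^2}$. Thus
$$|\nu*\phi_{\sqrt2}(t)|^2\le C\int(1+x^2)\,\phi_{\sqrt2}(t-x)\,\Lambda(dx).\tag{14}$$

Next take $g=\phi_{\sqrt3}$. Since $g(t-y)^2(1+y^2)\le C(1+t^2)e^{-(t-y)^2/4}$, we obtain
$$|D*\phi_2(t)|^2\le C(1+t^2)\int e^{-(t-x)^2/6}\Lambda(dx).\tag{15}$$

Finally take $g=\phi_7'$ and $t=0$. Since $g(y)^2(1+y^2)\le C\phi_7(y)$, we get $|\int e^{-x^2/100}d\nu|\le C\sqrt L$. Hence $L\le2M+C\sqrt L$, and so $L\le CM$. It is therefore enough to prove (11) with $L$ in place of $M$.

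**Step 2: At least $z$ components of $\theta$ are of moderate size.** Let $a$ be the $z$th smallest of the $|\theta_i|$, and let $\ell=\sqrt{\log(4L)}\ge1$. We claim that $a\le C\ell$.

Assume that $a>4\ell$. For $t\in[2\ell,a/2]$, consider the increasing functions
$$U(t)=F_\mu(t)-F_\mu(-t),\qquad W(t)=F_{\mu_\theta}(t)-F_{\mu_\theta}(-t).$$
They satisfy
$$U(t)\ge z(1-e^{-t^2/2})\ge z-\tfrac14,$$
$$W(t)\le z-1+\sum_{|\theta_i|\ge a}e^{-\theta_i^2/8}\le z-1+Le^{-a^2/16}\le z-\tfrac34 .$$
With all integrals taken over $[2\ell,a/2]$, it follows that
$$\int\frac{U'+W'}{(U-W)^2}\le\int\frac{U'}{(U-z+\frac12)^2}+\int\frac{W'}{(z-\frac12-W)^2}\le8 .$$
Moreover $V_\Lambda(t)+V_\Lambda(-t)\le2(U'+W')(t)$, so the assumption $d^2\le A$ gives
$$\int\frac{(U-W)^2}{U'+W'}\,\frac{dt}{1+t^2}\le2\pi A .$$
By the Cauchy–Schwarz inequality, $\int_{2\ell}^{a/2}(1+t^2)^{-1/2}dt\le4\sqrt{\pi A}$. This proves the claim.

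Set $t_1=\max(a,5\ell)\le C\ell$. For $c$ small enough,
$$t^2\le C\sqrt L\,e^{-ct^2}\qquad\text{for }1\le t\le t_1.\tag{16}$$

**Step 3: Choice of the cutoff.** For $t\ge1$, let
$$h_t(x)=\mathbb P[\,|x+2Z|\le t\,],\qquad w_t=h_t/h_t(0).$$
Then $0<w_t\le1$, $w_t(0)=1$ and $h_t(0)\ge1/3$. In particular $w_t(x)\le3e^{-(|x|-t)_+^2/8}$, which gives
$$\int w_t\,d\Lambda\le3Le^{t^2/50},\qquad\int_{|x|>2t}w_t\,e^{x^2/100}\,d\Lambda\le3Le^{-t^2/25}.\tag{17}$$
Both $h_t(x)$ and $1-h_t(x)$ are at least $\phi_2\big(\big||x|-t\big|+1\big)$, and one of them is at least $1/2$. Therefore
$$h_t(x)(1-h_t(x))\ge ce^{-(|x|-t)^2/6}.\tag{18}$$

Define
$$E_t=\int w_t\,d\nu,\qquad B_t=\int_{|x|\le2t}w_t(1-w_t)\,d\Lambda,\qquad H_t=\int h_t(1-h_t)\,d\Lambda .$$
Here $E_t$ is the excess mass created by the cutoff, and $B_t$ is mass that can be removed nearby.

Since $h_t(0)E_t=D*\phi_2(t)-D*\phi_2(-t)$, the bounds (15) and (18) give $E_t^2\le Ct^2H_t$. Since $1-h_t\le1-w_t+e^{-t^2/8}$, the bounds (17) give $H_t\le B_t+6Le^{-t^2/25}$.

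Let $t_*$ be the smallest $t\in[1,t_1]$ with $E_t\le B_t$, and let $t_*=t_1$ if there is none. The minimum is attained because $E_t$ is continuous and $B_t$ is right-continuous. For $1\le t<t_*$ we have $0\le B_t<E_t$, so that $E_t^2\le Ct^2(E_t+Le^{-t^2/25})$. Solving this inequality and using (16), we obtain
$$|E_t|\le C\sqrt L\,e^{-ct^2},\qquad H_t\le CLe^{-ct^2}.\tag{19}$$
These bounds also hold at $t=t_*$. If $t_*>1$, this follows by continuity. If $t_*=1$, it follows from $H_1\le\int w_1d\Lambda\le CL$.

Write $w=w_{t_*}$, $E=E_{t_*}$ and $B=B_{t_*}$. For a smaller $c$, we claim that
$$\int w(x)\,e^{cx^2}\Lambda(dx)\le CL.\tag{20}$$
To see this, split the integral into four parts.

- For $|x|\le1$, we have $\Lambda([-1,1])\le CL$.
- For each integer $1\le j\le t_*$, (18) and (19) give $\Lambda(\{j\le|x|\le j+1\})\le CH_j\le CLe^{-cj^2}$.
- For $t_*\le|x|\le2t_*$, we have $h_{t_*}\le1/2$. Hence $w\le6h_{t_*}(1-h_{t_*})$, and the bound on $H_{t_*}$ applies.
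- For $|x|>2t_*$, use (17).

**Step 4: Restoring the mass.** The measure
$$\mu_1:=\mu_\theta+w\nu=w\mu+(1-w)\mu_\theta$$
satisfies $\mu_1\ge z\delta_0$ and has mass $n+E$. We construct a signed measure $\xi$ such that
$$\xi(\mathbb R)=E,\qquad\mu_1-\xi\ge z\delta_0,\qquad\int e^{cx^2}d|\xi|\le C\sqrt L .$$
Let $I=[-2t_*,2t_*]$.

*Case 1: $E\le0$.* Take $\xi=E\delta_0$.

*Case 2: $0<E\le B$.* Take $\xi=(E/B)\mathbf 1_I\,w(1-w)\Lambda$. It is at most $\mu_1$ and has no atom at zero.

*Case 3: $E>B$.* Then $t_*=t_1\ge5\ell$, and (17) gives $\int_{I^c}we^{x^2/100}d\Lambda\le1$. Put $E'=\int_Iw\,d\nu$, so that $|E'|\le E+1$. Since $t_1\ge a$,
$$\mu_1(I)=\mu_\theta(I)+E'\ge z+E' .$$
If $E'\le0$, let $\xi'=E'\delta_0$. Otherwise, let $\xi'$ be the multiple of $\mathbf 1_I(\mu_1-z\delta_0)$ that has mass $E'$. By the last display, the multiplier is at most one. Take $\xi=\xi'+\mathbf 1_{I^c}w\nu$, so that $\mu_1-\xi$ equals $\mu_\theta$ outside $I$.

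In all three cases, $\int e^{cx^2}d|\xi|\le1+(|E|+1)e^{4ct_*^2}$ for $c\le1/100$. By (16) and (19), this is at most $C\sqrt L$ when $c$ is small enough.

**Step 5: The cutoff preserves closeness.** For all $x,y,t$,
$$\phi_2(y-x)\,\phi_2(t-x)=\phi_{\sqrt8}(y-t)\,\phi_{\sqrt2}\Big(\frac{y+t}2-x\Big).\tag{21}$$
Hence, for $\rho=\nu$ and for $\rho=(1+x^2)\Lambda$,
$$(h_{t_*}\rho)*\phi_2(t)=\int_{-t_*}^{t_*}\phi_{\sqrt8}(y-t)\,(\rho*\phi_{\sqrt2})\Big(\frac{y+t}2\Big)dy .$$
Apply this identity to $\nu$, use the Cauchy–Schwarz inequality and (14), and then apply the identity backwards to $(1+x^2)\Lambda$. Together with (20), this gives
$$|(w\nu)*\phi_2(t)|^2\le C\int(1+x^2)\,w(x)\,\phi_2(t-x)\,\Lambda(dx)\le CLe^{-ct^2}.$$
By Step 4, $|\xi*\phi_2(t)|^2$ obeys the same bound.

The measure $\nu_2=w\nu-\xi$ has total mass zero, and $\int e^{cx^2}d|\nu_2|\le CL$. Let $D_2(t)=\nu_2((-\infty,t])$. Integrating from $-\infty$ when $t<0$, and from $+\infty$ when $t\ge0$, we obtain
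$$|D_2(t)|+|D_2*\phi_2(t)|^2\le CLe^{-ct^2}.\tag{22}$$

**Step 6: Rounding.** The measure $\mu_\theta+\nu_2$ has mass $n$ and dominates $z\delta_0$. The function $\lfloor N_\theta+D_2+\frac12\rfloor$ is therefore non-decreasing, right-continuous and integer-valued. It goes from $0$ to $n$, with a jump of at least $z$ at zero. It thus equals $N_u$ for some $u\in\mathbb B_0[k]$.

Since $N_\theta$ is integer-valued, $\Gamma=\lfloor D_2+\frac12\rfloor$. Consequently
$$|\Gamma|\le2|D_2|,\qquad|\Gamma-D_2|\le\min\big(\tfrac12,|D_2|\big)\le|D_2|^{1/2}.$$
Together with (22) and $L\le CM$, these inequalities give (11). $\square$

## Appendix B. Proofs of the rates at specific vectors

**Proof of Proposition 1.** The polynomial $p(x)=1-\prod_{l=1}^r(1-x/(ax_l))^2$ belongs to $\mathcal P$. It satisfies $\sum_ip(\theta_i)=rm$ and $\|p\|_s\le C(s/a)^{2r}$. Together with $K_s\ge0$, this gives the upper bound in (8).

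For the lower bound, consider the map $(v,y)\mapsto(\sum_lv_ly_l^j)_{0\le j<2r}$. Its Jacobian at $v=(1,\dots,1)$, $y=x$ is a confluent Vandermonde matrix, which is invertible. So there is $\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, we can find $v_l>0$ and $y_l$, within $C\varepsilon$ of $1$ and $x_l$, with
$$\sum_lv_l=r-\varepsilon,\qquad\sum_lv_ly_l^j=\sum_lx_l^j\quad(1\le j<2r).$$
For $j\ge2r$, the last two sums differ by at most $\varepsilon C^j$. Hence every $p\in\mathcal P$ satisfies
$$\sum_ip(\theta_i)\le m\sum_lv_l\,p(ay_l)+m\varepsilon\sum_{j\ge2r}|p_j|(Ca)^j\le rm-m\varepsilon+C_1m\varepsilon\,(a/s)^{2r}\|p\|_s .$$
Choose $m\varepsilon=\min\{m\varepsilon_0,\ C_1^{-1}\sqrt{n/2}\,(s/a)^{2r}\}$. Since $M_s(\theta)\ge n/2$, we get $K_s(\theta)\le rm-m\varepsilon$. $\square$

**Proof of Proposition 2.** We use two classical facts. The first concerns Christoffel functions ([17]; [16, Theorem 2.1]). If $g$ is continuous on $[-a,b]$ and positive on $(-a,b)$, then, as $d\to\infty$,
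$$\min\Big\{\int_{-a}^bQ^2g:\ \deg Q\le d,\ Q(0)=1\Big\}\sim\frac{\pi g(0)\sqrt{ab}}d.\tag{23}$$
The second is Lukács' theorem [21, Theorem 1.21.1]. A polynomial $q$ of degree at most $2d$ that is non-negative on $[-a,b]$ can be written as $Q^2+(x+a)(b-x)R^2$, with $\deg Q\le d$ and $\deg R\le d-1$.

Put $\omega=\pi h(0)\sqrt{ab}$. Applying (23) to $h$ and to $(x+a)(b-x)h$ shows that, uniformly over such $q$,
$$\int qh\ge(1-o(1))\,q(0)\,\omega/d.\tag{24}$$

If $p(0)=0$, then $|p'|\le C\|p\|_s$ on $[-a,b]$. Integration by parts gives $|\sum_ip(\theta_i)-m\int ph|\le o(\sqrt n)\|p\|_s$. For $n$ large, the quantity maximized in (3) therefore lies between
$$m\int ph-2\sqrt n\,\|p\|_s\qquad\text{and}\qquad m\int ph-\tfrac12\sqrt n\,\|p\|_s.\tag{25}$$
Fix $\kappa>0$ and let $d=\lfloor\kappa(\gamma-\frac12)\log n/\log\log n\rfloor$. Then $C^d=n^{o(1)}$ and $\sqrt{(2d)!}=n^{\kappa(\gamma-1/2)+o(1)}$.

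*Lower bound on $K_s$.* Take $\kappa<1$ and $p=1-Q^2$, where $Q$ is the minimizer in (23) for $g=h$. We have $\int Q^2h\le1$, and $h$ is bounded below near zero. Expanding $Q$ in Legendre polynomials on a small interval shows that its coefficients are at most $C^d$. Hence
$$\sqrt n\,\|p\|_s\le\sqrt n\,C^d\sqrt{(2d)!}\le mn^{-c}.$$
By (25), $1-K_s/m\le(1+o(1))\omega/d$.

*Upper bound on $K_s$.* Take $\kappa>1$. By (25), only polynomials with $\|p\|_s\le2m/\sqrt n$ matter in (3). Let $\bar p$ be the truncation of such a $p$ at degree $2d$. By the Cauchy–Schwarz inequality,
$$\sup_{[-a,b]}|p-\bar p|\le\|p\|_s\,C^d/\sqrt{(2d)!}\le n^{-c}.$$
Apply (24) to $q=1-\bar p+n^{-c}$. This gives $\int(1-p)h\ge(1-o(1))\omega/d$, and so $1-K_s/m\ge(1-o(1))\omega/d$.

Letting $\kappa\to1$ proves (9). $\square$

**Proof of (10).** Take $\sigma=1$. Up to rounding, $\widehat k_{CV}$ is the maximum of three estimators, denoted $\widehat k_B$, $\widehat k_I$ and $\widehat k_{HC}$ in [9].

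By the first part of the proof of [9, Theorem 2], with probability at least $1-2\alpha/3$, the first two are bounded by the largest expectation of the statistics they use. Each such expectation is an average of $\sum_i(1-\cos(v\theta_i))$ over frequencies $|v|\le\sqrt{\log(en)}$. It is therefore at most $\|\theta\|_2^2\log(en)$.

The third is at most $1+C\max_t(\#\{i:|Y_i|\ge t\}-2n\Phi(-t))_+$, where $t$ ranges over $O(\sqrt{\log n})$ thresholds. Each of these differences has mean at most $\|\theta\|_2^2$. By Hoeffding's inequality, with probability tending to one, none exceeds its mean by $\sqrt{n\log n}$. $\square$

## Appendix C. Proof of the result with unknown variance

**Proof of Proposition 3.** Write $\lambda=\lambda_n$, and choose $a$ with $\lambda n^{-1/4}\ll a\ll n^{-1/8}$. Put $\eta=\varepsilon a^2/\lambda^2$, so that $n^{-1/2}\ll\eta\ll1$.

**Step 1: Choice of $\theta_n$.** Set $\theta_j=jn$ for $j\le m$. Draw the other components independently from $(1-\varepsilon)\delta_0+\frac\varepsilon2(\delta_a+\delta_{-a})$, as in the proof of [9, Theorem 3].

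At noise level one, let $f_1$ be the marginal density of one of these last observations, and let $f_0$ be the density of $\mathcal N(0,1+\varepsilon a^2)$. Both are convolutions of $\phi$ with symmetric laws of variance $\varepsilon a^2$. Their Hermite expansions give $\int(f_1-f_0)^2/\phi=O(a^8)=o(1/n)$. Since $f_1\ge(1-\varepsilon)\phi$, the marginal law of $Y$ is within $o(1)$ in total variation of a law of the form (1) with an $m$-sparse mean.

The average of $\mathbb P_{\theta,1}[k_n>m]$ is therefore at most $\alpha+o(1)$. We can thus fix a realization $\theta_n$ that satisfies this bound and in which a fraction $\varepsilon+o(1)$ of the last $n-m$ components is non-zero.

**Step 2: The tailored estimator.** Let $\widetilde k_n=(m+1)\mathbf 1_{\mathcal E}$, where $\mathcal E$ is the symmetric event on which both of the following hold.

(a) The $m$ largest observations, in increasing order, differ from $(n,2n,\dots,mn)$ by at most $\lambda^2(1+\eta/4)$ in mean square.

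(b) The mean square of the other observations lies in $[\lambda^2(1+\eta/2),\,2\lambda^2]$.

By Chebyshev's inequality, $\mathbb P_{\theta_n,\lambda}[\mathcal E]\to1$. It remains to show that $\mathbb P_{u,\sigma}[\mathcal E]\to0$ uniformly over $u\in\mathbb B_0[m]$ and $\sigma>0$.

Suppose first that $\sigma\ge10\lambda$. Each observation falls in $[-4\lambda,4\lambda]$ with probability at most $1/3$, whereas (b) forces at least $n/2$ of them to do so. The probability of $\mathcal E$ thus tends to zero.

Suppose now that $\sigma<10\lambda$. Then $\|Y-u\|_\infty\le n/10$ with probability tending to one. On $\mathcal E$, for $n$ large, $Y$ is also within sup-distance $n/10$ of a permutation $v$ of $(n,\dots,mn,0,\dots,0)$. At most one such $v$ satisfies $\|u-v\|_\infty\le n/5$. If there is none, we are done.

If there is one, then $u$ is non-zero on the support of $v$, and hence zero elsewhere. Condition (a) then concerns a fixed set of $m$ coordinates, and condition (b) concerns pure noise. If $\sigma^2\ge\lambda^2(1+\eta/3)$, then (a) has vanishing probability, because a non-central $\chi^2$ variable stochastically dominates a central one. Otherwise, (b) has vanishing probability. $\square$
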